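# A Tight Average-Case Lower Bound for Maximal Ancestral Graph Listing on Dense Random DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

*MAG listing* asks for all the maximal ancestral graphs (MAGs) in a Markov equivalence class. Wang et al. (2024) gave the first method for it other than brute force, and tested it on Erdős–Rényi DAGs with a few latent variables. They left open the number $N$ of MAGs, which bounds the running time of every method from below. We analyze $N$ in this model, for $d$ vertices, a constant edge probability, and a fixed number of randomly placed latent variables.

If no vertex is marginalized, $N$ is bounded in probability, even with selection variables. If *one* vertex is marginalized, $\log N$ is of order $d^2$ in probability, which is the worst-case order. Without selection variables we find the exact leading term. In that case their method takes time $N^{1+o(1)}$, brute force takes at least $N^{2-o(1)}$, and learning all the marks at the best $m$ vertices, for fixed $m$, leaves $N^{1/(m+1)+o(1)}$ MAGs.

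## 1. Introduction

Causal relations are commonly described by a *directed acyclic graph (DAG)*. In practice some variables are latent: *latent confounders* are marginalized, and *selection variables* are conditioned on. A *maximal ancestral graph (MAG)* describes the relations that remain among the observed variables (Richardson & Spirtes, 2002). Conditional independences determine only its *Markov equivalence class (MEC)*, which is represented by a *partial ancestral graph (PAG)*.

Many tasks go through the members of a MEC one at a time. Wang et al. (2024) proposed MAGLIST for this purpose. It recursively applies *local transformations*, each of which fixes all the marks at one vertex. Wang et al. (2025) later achieved polynomial delay. However small the delay, the total time is at least the number $N$ of MAGs. Wang et al. (2024) identified the missing analysis of $N$ as the obstacle to a complexity analysis. They ran experiments instead, on Erdős–Rényi DAGs with constant edge probability and three latent variables.

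Existing theory suggests that such instances could be easy. Without latent variables, the MEC of DAGs in this model has bounded expected log-size (Katz et al., 2019). Jahn et al. (2025) found large classes for other kinds of graphs, and raised the possibility that maximality keeps the classes of MAGs small.

In this paper, we show that one latent confounder makes the class far larger than $d!$, the maximum size of a MEC of DAGs. There are three contributions.

1. Without selection variables, we determine $\log N$ up to $o(n^2)$, where $n$ is the number of observed vertices. The result holds for every placement of any number of confounders and every edge probability in $[n^{-1/20},1-n^{-1/20}]$. It yields a limit law and a sharp threshold in the number of confounders.
2. For constant edge probability and fixed numbers of randomly placed latent variables, we prove a dichotomy. With a confounder, $\log N$ has order $d^2$ in probability. Without one, $N$ is bounded in probability.
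3. In the same setting, with confounders only, we show that the exponent in the running time of MAGLIST cannot be improved. We also determine how much a fixed number of local transformations can shrink the class.

## 2. Preliminary

Logarithms are to base 2, except for $\ln$. Every vertex is its own ancestor, and $*$ stands for either mark. A mixed graph is *ancestral* if it has no directed cycle, no directed path between the ends of a bi-directed edge, and no arrowhead at an end of an undirected edge. It is a *MAG* if, in addition, every non-adjacent pair can be m-separated. A *collider path* is a path whose interior vertices are all colliders.

Let $\mathcal D$ be a DAG with latent confounders $\mathbf L$ and selection variables $\mathbf S$. The other vertices are *observed*. A path between observed $x$ and $y$ is *inducing* if each interior vertex outside $\mathbf L$ is a collider and each collider is an ancestor of $\{x,y\}\cup\mathbf S$. In the MAG $\mathcal M$ of $\mathcal D$, the vertices $x$ and $y$ are adjacent exactly when such a path exists. The mark at $x$ is a tail exactly when $x$ is an ancestor of $\{y\}\cup\mathbf S$ in $\mathcal D$ (Richardson & Spirtes, 2002; Zhang, 2008). Denote by $N$ the number of MAGs Markov equivalent to $\mathcal M$.

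In the *random DAG*, the vertices are totally ordered, and each forward edge is present independently with probability $\rho$. Put $r=1-\rho$. We number the vertices outside $\mathbf L$ as $[n]=\{1,\dots,n\}$, following the order. Let $j(y)$ be the number of members of $\mathbf L$ that precede $y$.

The *benchmark* $\mathcal B(d,\rho,\ell,s)$ is the random DAG on $d$ vertices in which disjoint sets $\mathbf L$ and $\mathbf S$, of sizes $\ell$ and $s$, are chosen uniformly and independently of the edges. Thus $n=d-\ell$. We write *w.h.p.* for "with probability tending to 1".

## 3. The Main Results

We give an overview in Sec. 3.1 and the graphical tool in Sec. 3.2. Sec. 3.3 and Sec. 3.4 count the MAGs, and Sec. 3.5 returns to listing. The proofs are in the Appendix.

### 3.1. An Overview of the Analysis

Let $L$ be a latent confounder and $y$ a much later child of $L$. Almost every earlier vertex $x$ has a child $c$ with $L\to c\to y$. The path $x\to c\leftarrow L\to y$ is inducing, so $y$ is adjacent to almost all earlier vertices. With constant probability, $y$ is adjacent to *all* of its ancestors.

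Such vertices form a clique $\mathbf K$ of linear size, and the tails on the edges into $\mathbf K$ are undetermined. We split $\mathbf K$ into halves and show that nearly all edges between the halves can be made directed or bi-directed independently. This gives about $2^{|\mathbf K|^2/4}$ MAGs.

For the converse, we show that the remaining vertices are almost totally ordered in every equivalent MAG. A member of the class is then essentially a partial order on $\mathbf K$, and there are about $2^{|\mathbf K|^2/4}$ of those.

### 3.2. Simultaneous Mark Changes

Zhang & Spirtes (2005) and Tian (2005) characterized when one mark can be changed. We need a version for many marks at once.

**Proposition 1.** *Let $\mathbf K$ be a clique of a MAG $\mathcal M$. Suppose that $v$ is adjacent to $y$ whenever $v*\!\!\to x\to y$ in $\mathcal M$ and $y\in\mathbf K$. Obtain $\mathcal M'$ by replacing some edges $x\to y$ with $y\in\mathbf K$ by $x\leftrightarrow y$. If $\mathcal M'$ is ancestral, then it is a MAG Markov equivalent to $\mathcal M$.*

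### 3.3. The Number of MAGs under Latent Confounders

The following quantity is the density of $\mathbf K$ among the vertices preceded by $j$ confounders.

**Definition 1.** Let $q=1-r^j$. Let $\xi_1,\xi_2,\dots$ be independent Bernoulli$(q)$ variables, and put $a_m=1+\xi_1+\dots+\xi_{m-1}$. Define
$$\theta(\rho,j)=q\;\mathbb E\prod_{m\ge1:\ \xi_m=0}\frac{1-r^{a_m}}{1-r^m}.$$

**Proposition 2.** *Let $0<\rho<1$ and $\delta=r^j$.*

1. *$\theta(\rho,0)=0$, and $\theta(\rho,j)>0$ for $j\ge1$.*
2. *$1-\theta(\rho,j)\le\delta+4\delta^2/\rho$.*
3. *If $\delta^2/\rho\to\infty$, then $\theta(\rho,j)\to0$.*

**Theorem 1.** *Let $\mathbf S=\emptyset$ and $n^{-1/20}\le\rho\le1-n^{-1/20}$. Fix any number of latent confounders at any positions in the order. Then w.h.p., uniformly in these choices,*
$$\log N=\frac14\Big(\sum_{y=1}^n\theta\big(\rho,j(y)\big)\Big)^2+O(n^{39/20}).$$

*Remark 1.* The MAGs in the lower bound have no undirected edges and respect the true order. The formula therefore also holds if the causal order and the absence of selection are known.

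**Corollary 1.** *Consider $\mathcal B(d,\rho,\ell,0)$ as $d\to\infty$.*

1. *Let $\rho\in(0,1)$ and $\ell\ge1$ be fixed. Let $U_1<\dots<U_\ell$ be the order statistics of $\ell$ independent uniform variables on $[0,1]$, and let $U_{\ell+1}=1$. Then $d^{-2}\log N$ converges in distribution to the almost surely positive variable*
$$\frac14\Big(\sum_{j=1}^{\ell}\theta(\rho,j)\,(U_{j+1}-U_j)\Big)^2.$$
2. *If $\rho\in(0,1)$ is fixed, $\ell\to\infty$ and $\ell\le d/2$, then $n^{-2}\log N\to1/4$ in probability.*
3. *If $\rho\to0$, $\rho\ge d^{-1/21}$ and $\ell\sim\lambda\rho^{-1}\ln(1/\rho)$ for a constant $\lambda>0$, then in probability*
$$d^{-2}\log N\to\tfrac14\max\{0,\,1-1/(2\lambda)\}^2.$$

*Remark 2.* The largest MEC on $n$ vertices has $2^{n^2/4+O(n)}$ members (Lemma 1). By part 2, the typical class reaches this exponent as soon as the number of confounders grows, however slowly. By part 3, in sparser graphs the quadratic exponent appears at the sharp threshold $\ell\sim\ln(1/\rho)/(2\rho)$.

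### 3.4. Selection Variables

A selection variable also makes the MAG very dense, since almost all pairs of its ancestors become adjacent. Its effect on the typical class is nevertheless quite different.

**Theorem 2.** *Fix $\rho\in(0,1)$ and $\ell,s\ge0$, and consider $\mathcal B(d,\rho,\ell,s)$.*

1. *If $\ell=0$, then for each $\varepsilon>0$ there is $C$ such that $\Pr(N\le C)\ge1-\varepsilon$ for all large $d$.*
2. *If $\ell\ge1$, then for each $\varepsilon>0$ there is $c>0$ such that $\Pr(N\ge2^{cd^2})\ge1-\varepsilon$ for all large $d$.*
3. *If $\ell+s\ge1$, then $\mathbb EN=2^{d^2/4+O(d)}$.*

*Remark 3.* With selection variables alone, the typical class is bounded while the mean has the worst-case exponent. Sample averages of $N$ on this benchmark thus need not estimate its mean.

### 3.5. Consequences for MAG Listing

**Corollary 2.** *Fix $\rho\in(0,1)$, $\ell\ge1$ and $s\ge0$. On $\mathcal B(d,\rho,\ell,s)$, every listing algorithm takes time at least $N$, and $\log N$ has order $d^2$ in probability. MAGLIST takes time $N^{1+o(1)}$. If $s=0$, trying all assignments to the circles of the PAG takes time at least $N^{2-o(1)}$. The $o(1)$ terms tend to zero in probability.*

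One could try to shrink the class before listing it, by learning the true local transformations of a few vertices. For a vertex set $\mathbf I$, let $N_{\mathbf I}$ count the members of the class that agree with $\mathcal M$ on all marks at $\mathbf I$.

**Theorem 3.** *Fix $\rho\in(0,1)$, $\ell\ge1$ and $m\ge0$. On $\mathcal B(d,\rho,\ell,0)$, in probability,*
$$\min_{|\mathbf I|\le m}\frac{\log N_{\mathbf I}}{\log N}\longrightarrow\frac1{m+1}.$$

The minimum is taken with full knowledge of $\mathcal D$, so the lower bound covers every adaptive way of choosing the vertices.

## 4. Related Works

Random MECs have mostly been studied for DAGs. Katz et al. (2019) treated the present model without latent variables, Schmid & Sly (2022) treated uniform DAGs, and Engel & Schmid (2026) treated preferential attachment graphs. The case $s=0$ of Thm. 2(1) is the MAG analogue of the result of Katz et al. As in their work, it rests on late edges being oriented with exponentially high probability.

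The closest lower bounds are those of Jahn et al. (2025), who also count independent local changes. They obtain $2^{\Omega(n^2)}$ for uniformly random acyclic directed mixed graphs. Those graphs have quadratically many bi-directed edges, and the equivalent graphs they count differ in their adjacencies, which is impossible for MAGs. Our bound needs one confounder and keeps the skeleton fixed. It settles their question about MAGs for dense Erdős–Rényi DAGs with latent variables, but does not address uniformly random MAGs.

It is well known that marginalization adds edges (Richardson & Spirtes, 2002). The use of shortest collider paths follows Zhao et al. (2005). Exposing ancestors one at a time is standard for random graph orders (Barak & Erdős, 1984), and the constant $1/4$ comes from counting partial orders (Kleitman & Rothschild, 1975). On the algorithmic side, Wienöbst et al. (2023) list equivalent DAGs with linear delay, and Wang & Zhou (2026) prove worst-case hardness for incorporating general background knowledge into a PAG.

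## 5. Conclusion

On dense random DAGs, one latent confounder raises the number of equivalent MAGs from bounded to $2^{\Theta(d^2)}$, while a fixed number of selection variables does not. Once a confounder is present, no algorithm can improve the exponent of MAGLIST.

The results are asymptotic and do not predict the counts at $d\le16$ reported by Wang et al. (2024). We have not determined the leading constant when both kinds of latent variables are present, and we do not treat edge probabilities below $n^{-1/20}$.

## References

Barak, A. B. and Erdős, P. On the maximal number of strongly independent vertices in a random acyclic directed graph. *SIAM J. Algebraic Discrete Methods*, 5, 1984.

Engel, R. and Schmid, D. Markov equivalence class sizes of affine preferential attachment graphs. arXiv:2612.04250, 2026.

Jahn, E., Eberhardt, F., and Schulman, L. J. Lower bounds on the size of Markov equivalence classes. *UAI*, 2025.

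Katz, D., Shanmugam, K., Squires, C., and Uhler, C. Size of interventional Markov equivalence classes in random DAG models. *AISTATS*, 2019.

Kleitman, D. J. and Rothschild, B. L. Asymptotic enumeration of partial orders on a finite set. *Trans. Amer. Math. Soc.*, 205, 1975.

Richardson, T. and Spirtes, P. Ancestral graph Markov models. *Ann. Statist.*, 30, 2002.

Schmid, D. and Sly, A. On the number and size of Markov equivalence classes of random directed acyclic graphs. arXiv:2209.04395, 2022.

Spirtes, P. and Richardson, T. A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. *AISTATS*, 1996.

Tian, J. Generating Markov equivalent maximal ancestral graphs by single edge replacement. *UAI*, 2005.

Wang, T.-Z., Du, W.-B., and Zhou, Z.-H. An efficient maximal ancestral graph listing algorithm. *ICML*, 2024.

Wang, T.-Z., Du, W.-B., and Zhou, Z.-H. Polynomial-delay MAG listing with novel locally complete orientation rules. *ICML*, 2025.

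Wang, T.-Z. and Zhou, Z.-H. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476, 2026.

Wienöbst, M., Luttermann, M., Bannach, M., and Liśkiewicz, M. Efficient enumeration of Markov equivalent DAGs. *AAAI*, 2023.

Zhang, J. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172, 2008.

Zhang, J. and Spirtes, P. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*, 2005.

Zhao, H., Zheng, Z., and Liu, B. On the Markov equivalence of maximal ancestral graphs. *Science in China Series A*, 48, 2005.

## A. Known Results and Basic Facts

**(F1)** (Richardson & Spirtes, 2002.) An ancestral graph is maximal if and only if no two non-adjacent vertices are joined by a collider path on which every interior vertex is an ancestor of an end.

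**(F2)** (Spirtes & Richardson, 1996.) A path $\langle v,\dots,a,b,t\rangle$ with at least three edges *discriminates* $b$ if $v,t$ are non-adjacent and every vertex strictly between $v$ and $b$ is a collider and a parent of $t$. Two MAGs are Markov equivalent if and only if they have the same skeleton and unshielded colliders, and they agree on whether $b$ is a collider on each path that discriminates $b$ in both.

**(F3)** (Kleitman & Rothschild, 1975.) The number $P_g$ of partial orders on $g$ labelled points is $2^{g^2/4+O(g)}$.

Ancestrality and (F2) give the usual first orientation rule.

**(R)** If $\langle a,x,z\rangle$ is an unshielded non-collider of $\mathcal M$, then every equivalent MAG with $a*\!\!\to x$ has $x\to z$.

Call an edge $x\to z$ *fixed* if it occurs in every MAG equivalent to $\mathcal M$.

**Lemma 1.** *A MAG is determined by its skeleton, its ancestor order, and the set of ends of its undirected edges. Hence a MEC on $g$ vertices has at most $2^gP_g$ members. The MEC with a complete skeleton has at least $P_g$ members.*

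*Proof.* An edge between comparable vertices is directed from the ancestor to the descendant. An edge between incomparable vertices is undirected if its ends lie in the given set, and bi-directed otherwise.

Conversely, given a partial order, join comparable pairs by directed edges and all other pairs by bi-directed edges. The result is a complete MAG. All complete MAGs are equivalent, because they have no m-separations. ∎

Call a vertex of $[n]$ *confounded* if it has a parent in $\mathbf L$.

**Lemma 2.** *If $x*\!\!\to v$ in $\mathcal M$ and $v$ is unconfounded, then $x\to v$ in $\mathcal D$.*

*Proof.* Take an inducing path between $v$ and $x$. If it starts with an edge out of $v$, it continues as a directed path to $x$ or to a collider. That collider cannot be an ancestor of $v$. So $v$ is an ancestor of $\{x\}\cup\mathbf S$, contradicting the arrowhead.

The neighbor of $v$ on the path is therefore a parent of $v$. It is neither a collider nor in $\mathbf L$, so it is $x$. ∎

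## B. Proofs

### B.1. Proof of Proposition 1

Every arrowhead of $\mathcal M$ is in $\mathcal M'$, and every directed edge of $\mathcal M'$ is in $\mathcal M$.

**Claim.** *Every collider path of $\mathcal M'$ with non-adjacent ends has a subsequence with the same ends that is a collider path of $\mathcal M$.*

Let $v_0,\dots,v_m$ be a shortest subsequence with the same ends that is a collider path of $\mathcal M'$. Suppose it is not a collider path of $\mathcal M$. Then some interior vertex $v_i$ has a neighbor $y$ on the path such that $v_i\to y$ was replaced. Choose this pair with $y$ as late as possible in a topological order of $\mathcal M$. After reversing the path if necessary, $y=v_{i+1}$.

Let $0\le h<i$, and suppose that $v_{h+1}\to y$ in $\mathcal M$. This holds for $h=i-1$.

First, $v_h$ is adjacent to $y$. Indeed, $v_h*\!\!\to v_{h+1}$ in $\mathcal M'$. If this arrowhead is in $\mathcal M$, the hypothesis applies. Otherwise $v_{h+1}\to v_h$ was replaced, so $v_h$ lies in the clique $\mathbf K$.

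Second, $v_h*\!\!\to y$ in $\mathcal M$. The edge is not undirected, since $y$ has an arrowhead. If it were $y\to v_h$, ancestrality would give $v_{h+1}\to v_h$ in $\mathcal M$. That edge would have been replaced, and $v_h$ would be later than $y$, contrary to our choice.

If $h=0$, or if $v_h\leftrightarrow y$ in $\mathcal M'$, delete $v_{h+1},\dots,v_i$. This gives a shorter collider path of $\mathcal M'$ or makes the ends adjacent, and both are impossible. So $h\ge1$ and $v_h\to y$ in both graphs, and we can repeat the argument with $h-1$. This cannot go on forever, which proves the claim.

Suppose $\mathcal M'$ had a path of the kind excluded in (F1). The claim would give one in $\mathcal M$, because ancestors in $\mathcal M'$ are ancestors in $\mathcal M$. So $\mathcal M'$ is a MAG. Applied to paths with two edges, the claim shows that the unshielded colliders agree.

Finally, let $\langle v,\dots,a,b,t\rangle$ discriminate $b$ in both graphs, with $b$ a collider in $\mathcal M'$. The claim gives a subsequence that is a collider path of $\mathcal M$. Its last interior vertex is not a parent of $t$, so it is $b$. Thus $t*\!\!\to b$ in $\mathcal M$. A tail at $b$ on the edge to $a$ would give $b\to a\to t*\!\!\to b$, which is not ancestral. So $b$ is a collider in $\mathcal M$, and (F2) applies. ∎

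### B.2. Proof of Proposition 2

The case $j=0$ is immediate, so let $j\ge1$. We have $\mathbb Er^{a_m}=r(1-q\rho)^{m-1}$ and $(1-q\rho)-r=\delta\rho$. Hence
$$\mathbb Er^{a_m}-r^m\le m\delta\rho(1-q\rho)^{m-1}.$$
Also $1-r^m\ge\rho m/(1+\rho m)$. Since $\xi_m$ is independent of $a_m$,
$$\mathbb E\sum_{m:\,\xi_m=0}\frac{r^{a_m}-r^m}{1-r^m}\le\delta^2\sum_{m\ge1}(1+\rho m)(1-q\rho)^{m-1}\le\frac{2\delta^2}{q^2\rho}.$$
Each summand on the left is one minus a factor in Def. 1, and each factor lies in $(0,1]$. The product is therefore almost surely positive, which gives part 1. Moreover $\theta\ge q-2\delta^2/(q\rho)$. This gives part 2 when $q\ge1/2$, and part 2 is trivial otherwise.

In part 3 we have $\rho\to0$. For $\rho\le1/2$ and $m\le1/\rho$,
$$\frac{r^{a_m}-r^m}{1-r^m}\ge\frac{(m-a_m)\rho r^m}{m\rho}\ge\frac{(m-a_m)\rho}{4}.$$
Let $Z$ count the zeros among $\xi_1,\dots,\xi_{\lfloor1/\rho\rfloor}$. At the $i$-th zero, $m-a_m=i-1$. So the product is at most $\exp(-\rho Z(Z-1)/8)$. Since $Z$ is binomial with mean $\sim\delta/\rho\to\infty$, we get $\rho Z(Z-1)\to\infty$ in probability. ∎

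### B.3. Proof of Theorem 1

Throughout, $n$ is large and $\rho,r\ge n^{-1/20}$. Lemmas 3–6 allow selection variables, for later use.

Put $w=\lceil n^{1/2}\rceil$ and $k=\lceil n^{1/10}\rceil$. Let $\mathbf L_0$ consist of the first $\min(k,|\mathbf L|)$ confounders. Let $p(L)$ be the number of vertices of $[n]$ that precede $L$. We use three notions for $y\in[n]$.

- $y$ is *early* if $r^{j(y)}\ge n^{-1/20}$. The early vertices form an initial segment and satisfy $j(y)<k$.
- $y$ is *regular* if $y>3w$ and $|y-p(L)|>3w$ for all $L\in\mathbf L_0$. All but $O(n^{3/5})$ vertices are regular.
- For regular $y$, let $\mathbf A(y)$ be the set of ancestors of $y$ in the subgraph of $\mathcal D$ induced by $\{y-w,\dots,y\}$. Then $y$ is *saturated* if it is confounded and every unconfounded member of $\mathbf A(y)$ has a confounded child in $\mathbf A(y)$.

Let $\mathbf K$ be the set of saturated vertices. Every regular $y$ satisfies
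$$j(y-w)=j(y)\qquad\text{or}\qquad j(y-w)\ge k.\tag{1}$$
Indeed, a confounder between $y-w$ and $y$ is not in $\mathbf L_0$. If there is one, all $k$ members of $\mathbf L_0$ precede $y$, and by regularity they precede $y-w$.

**Lemma 3.** *W.h.p. the following hold in $\mathcal D$.*

- **(E1)** *Every $y$ with $j(y)\ge k$ has a parent in $\mathbf L_0$. Hence so does every confounded vertex.*
- **(E2)** *If $x<y-w$, there is $c\in[y-w,y-1]$ with $x\to c\to y$. It can be chosen confounded if $j(y-w)\ge1$, and it can be chosen unconfounded if $y$ is early.*
- **(E3)** *If $L,L'\in\mathbf L_0$ and $u_0=\max(p(L),p(L'))+w\le n$, then $L$ and $L'$ have a common child $u\le u_0$ in $[n]$.*
- **(E4)** *If $x>w$ is early and $z>x$, there are unconfounded $a<b\le w$ with $a\to x\leftarrow b$, $a\not\to b$ and $a\not\to z$.*

*Proof.* (E1) fails with probability at most $nr^k\le n\exp(-n^{1/20})$. The other statements make $O(n^2)$ demands. Each demand has at least $\lfloor w/2\rfloor$ independent candidates, which are single vertices in (E2) and (E3) and disjoint pairs in (E4). Each candidate succeeds with probability at least $n^{-3/10}$. A union bound finishes the proof. ∎

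**Lemma 4.** *For each interval $\mathbf J\subseteq[n]$ chosen independently of the edges, w.h.p.*
$$|\mathbf K\cap\mathbf J|=\sum_{y\in\mathbf J}\theta(\rho,j(y))+O(n^{9/10}).$$

*Proof.* We first show that $\Pr(y\in\mathbf K)=\theta(\rho,j(y))+O(1/n)$ for regular $y$. If $j(y)=0$, both terms vanish. If $j(y-w)\ge k$, then all of $y-w,\dots,y$ are confounded with probability at least $1-(w+1)r^k$, and Prop. 2(2) applies.

By (1), it remains to treat $j(y-w)=j(y)\ge1$. The vertices $y-w,\dots,y$ are then confounded independently with probability $q\ge\rho$, and independently of the edges among them. Given that $y$ is confounded, expose $y-1,y-2,\dots$ in turn.

Suppose $m$ members of $\mathbf A(y)$ have been found, of which $a$ are confounded. The next vertex joins $\mathbf A(y)$ with probability $1-r^m$. Given that it joins, it is confounded with probability $q$. Given that it joins and is unconfounded, it has a confounded child in $\mathbf A(y)$ with probability $(1-r^a)/(1-r^m)$. If the exposure went on forever, the probability of saturation would thus be exactly $\theta(\rho,j(y))$.

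The $i$-th exposed vertex can violate saturation only if it has no edge to a confounded parent of $y$. This has probability $(1-q\rho^2)^{i-1}$. So stopping after $w$ steps changes the probability by at most $\rho^{-3}(1-\rho^3)^w=O(1/n)$.

Saturation of $y$ depends only on the edges into $y-w,\dots,y$. Hence $|\mathbf K\cap\mathbf J|$ has variance at most $n(2w+1)$, and Chebyshev's inequality gives the lemma. ∎

From now on assume (E1)–(E4).

**Lemma 5.** *Let $y$ be observed, regular and confounded. An observed $v\ne y$ is adjacent to $y$ in $\mathcal M$ in each of these cases:*

- *(i) $v$ is confounded and $v\le y+w$;*
- *(ii) in $\mathcal D$, $v$ has a confounded child $c$ that is an ancestor of $y$;*
- *(iii) $v<y-w$.*

*Proof.* Let $L\in\mathbf L_0$ be a parent of $y$. Let $c\ne y$ be confounded with $c\le y+w$, and let $L'\in\mathbf L_0$ be a parent of $c$. By regularity, $p(L),p(L')<y-3w$.

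If $L\to c$, take the path $c\leftarrow L\to y$. Otherwise (E3) gives a path $c\leftarrow L'\to u\leftarrow L\to y$ with $u<y-2w$, and $u$ is an ancestor of $y$ by (E2). Taking $c=v$ proves (i).

Case (ii) is clear if $c=y$. Otherwise put $v\to c$ in front of the path above, which gives an inducing path. If $v$ already lies on that path, then $v=u$, and we use $v\leftarrow L\to y$ instead.

Case (iii) follows from (ii) and (E2), since $j(y-w)\ge1$. ∎

**Lemma 6.** *Let $\mathbf J_1,\mathbf J_2,\dots$ be disjoint intervals of $[n]$ whose members exceed every selection variable by more than $w$. The MEC has at least*
$$2^{\sum_i|\mathbf K\cap\mathbf J_i|^2/4-2nw}$$
*members that agree with $\mathcal M$ on all marks at vertices outside the intervals.*

*Proof.* Let $\mathbf K'$ be the part of $\mathbf K$ inside the intervals. It is a clique by Lemma 5(i). To check the hypothesis of Prop. 1, let $v*\!\!\to x\to y$ in $\mathcal M$ with $y\in\mathbf K'$. By (E2), every selection variable is an ancestor of $y$ in $\mathcal D$. Hence so is $x$.

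- Suppose $v\leftrightarrow x$. Then $x$ is not an ancestor of $v$. So $v\le x+w$ by (E2), and $v$ is confounded by Lemma 2. Lemma 5(i) applies.
- Suppose $v\to x$. Then $v$ is an ancestor of $y$ in $\mathcal D$. By Lemma 5(i) and (iii), we may assume that $v$ is unconfounded and $v\ge y-w$. By (E1) and (1), no confounder lies between $y-w$ and $y$. So $v\in\mathbf A(y)$, and Lemma 5(ii) applies by saturation.

Split each $\mathbf K\cap\mathbf J_i$ into a lower and an upper half. Let $\mathbf E^*$ consist of the directed edges of $\mathcal M$ from a lower half to the upper half of the same interval. By (E2), every such pair at distance more than $w$ belongs to $\mathbf E^*$. Therefore
$$|\mathbf E^*|\ge\sum_i|\mathbf K\cap\mathbf J_i|^2/4-2nw.$$
For $\mathbf F\subseteq\mathbf E^*$, define $\mathcal M_{\mathbf F}$ by replacing $x\to y$ with $x\leftrightarrow y$ whenever $y\in\mathbf K'$, $x$ is in the same interval as $y$, and the edge is not in $\mathbf F$. These graphs are distinct. By Prop. 1, it remains to show that they are ancestral.

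No vertex of an interval is an ancestor of $\mathbf S$. Such a vertex therefore lies on no undirected edge, and every directed path of $\mathcal M$ that starts from it is increasing. So the only possible violation is a new edge $x\leftrightarrow y$ together with a directed path from $x$ to $y$ inside their interval.

This path has at least two edges. Its last edge is in $\mathbf F$, so it starts in the lower half. The preceding edge enters the lower half from the same interval, and was therefore replaced. This is a contradiction. ∎

Let $\mathbf B$ be the set of early regular vertices that are not saturated.

**Lemma 7.** *Let $\mathbf S=\emptyset$ and $x>w$. In every MAG equivalent to $\mathcal M$, the vertex $x$ is an ancestor of*

- *(i) every early unconfounded $z>x+w$;*
- *(ii) every $y\in\mathbf B$ with $y>x+2w$.*

*Proof.* First, an edge $v\to z$ of $\mathcal D$ is fixed whenever $v>w$ is early and $z$ is unconfounded. To see this, take $a,b$ from (E4). By Lemma 2, $a$ is adjacent to neither $b$ nor $z$ in $\mathcal M$. The unshielded collider $a*\!\!\to v\leftarrow\!\!*\,b$ is in every equivalent MAG, so (R) gives $v\to z$. Part (i) now follows from (E2).

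For (ii), we may assume by (i) that $y$ is confounded. Since $y$ is early, (1) shows that no confounder lies between $y-w$ and $y$. Let $v$ be the largest unconfounded member of $\mathbf A(y)$ with no confounded child in $\mathbf A(y)$. It has a child $z\in\mathbf A(y)$, which must be unconfounded. So $v\to z$ is fixed. By the choice of $v$ and Lemma 5(ii), $z\to y$ is an edge of $\mathcal M$.

We claim that $v$ and $y$ are non-adjacent. An inducing path between them cannot start with an edge into $v$, because the next vertex would be an observed non-collider other than $y$. So it starts with $v\to c$. Following the path to its first collider, or to $y$, shows that $c$ is an ancestor of $y$. Thus $c\in\mathbf A(y)$, so $c$ is unconfounded and $c\ne y$. Then $c$ is a collider, and the next vertex is an observed parent of $c$. That vertex is neither $y$ nor a collider, a contradiction.

By (R), the edge $z\to y$ is fixed. Since $z>y-w>x+w$, part (i) completes the proof. ∎

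*Proof of Theorem 1.* Lemma 6 with the single interval $[n]$ gives
$$\log N\ge|\mathbf K|^2/4-2nw.$$

For the upper bound, let $\mathbf R=[n]\setminus\mathbf B$. A vertex that is not early has $\theta\ge1-5n^{-1/20}$ by Prop. 2(2). Applying Lemma 4 to the interval of these vertices gives $|\mathbf R|=|\mathbf K|+O(n^{19/20})$ w.h.p.

We count the ancestor orders of equivalent MAGs. There are at most $P_{|\mathbf R|}$ restrictions to $\mathbf R$. The rest of the order is determined by the ancestors and descendants in $\mathbf B$ of each vertex.

By Lemma 7, two members of $\mathbf B$ at distance more than $2w$ are always ordered as in $[n]$. So the ancestors in $\mathbf B$ of a given vertex are determined by the largest one and by the $2w$ positions below it. This leaves at most $(n+1)4^w$ possibilities. The same bound holds for descendants, using the smallest one. By Lemma 1,
$$N\le2^n\,\big((n+1)4^w\big)^{2n}\,P_{|\mathbf R|}.\tag{2}$$
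By (F3), $\log N\le|\mathbf K|^2/4+O(n^{39/20})$. Lemma 4 with $\mathbf J=[n]$ finishes the proof. ∎

### B.4. Proof of Corollary 1

Condition on the positions of the confounders and apply Thm. 1.

In part 1, the positions divided by $d$ converge in distribution to $(U_1,\dots,U_\ell)$. Positivity follows from Prop. 2(1).

In parts 2 and 3, $j(\lceil tn\rceil)/\ell\to t$ in probability for each $t\in(0,1)$. In part 2, Prop. 2(2) then gives $\theta\to1$ at position $\lceil tn\rceil$. In part 3, $\delta=\rho^{\lambda t+o(1)}$ there. By Prop. 2, $\theta\to1$ for $t>1/(2\lambda)$ and $\theta\to0$ for $t<1/(2\lambda)$. Integrating over $t$, by bounded convergence, gives both limits. ∎

### B.5. Proof of Theorem 2

**Part 1.** Here $n=d$. An inducing path has at most one interior vertex. So two observed vertices are adjacent in $\mathcal M$ exactly when they are adjacent in $\mathcal D$ or have a common child that is an ancestor of $\mathbf S$.

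Let $\sigma$ be the last selection variable, with $\sigma=0$ if $s=0$. Fix a large integer $t$. Call a vertex *rooted* if it has no arrowhead in any equivalent MAG. We show that the following statements hold, except with probability $\varepsilon_t+o(1)$, where $\varepsilon_t\to0$ as $t\to\infty$.

- **(I)** Every observed $x<\sigma-t$ is rooted.
- **(II)** Every edge of $\mathcal M$ whose later end exceeds $\sigma+t$ is fixed.

These statements suffice. At most $2t$ observed vertices lie within distance $t$ of $\sigma$. At each of them, the marks on the edges to rooted vertices are all equal, because one tail creates an undirected edge. The only other marks that can vary are on edges among these vertices. Hence $N\le2^{2t}4^{\binom{2t}2}$.

*Proof of (I).* Assume $s\ge1$. Among the observed ancestors of $\mathbf S$, all edges of $\mathcal M$ are undirected. We use two facts about these vertices.

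- (a) The vertices of a chordless 4-cycle are rooted. By (R), an arrowhead on the cycle would propagate to a directed cycle, so its edges are always undirected.
- (b) A common neighbor of two non-adjacent rooted vertices is rooted. It is a non-collider between them, so one of its two edges is undirected.

Call $\sigma-x$ the *depth* of $x\le\sigma$. Choose $\rho'\in(\rho,1)$ and $\kappa\in(1,1/\rho')$, and put $T=\lfloor\kappa\ln d/\ln(1/r)\rfloor$. W.h.p. $\sigma\ge d/\ln d$, and no other selection variable has depth at most $T$. By Hoeffding's inequality, w.h.p. each vertex of depth at most $T$ has at most $\rho'T$ children in $[1,\sigma]$. We need three more properties of $\mathcal D$.

**(G1)** *Let $x$ be observed, of depth more than $T$. Let $z\ne z'$ have depths in $[1,T]$, with $z\not\to z'$. Then some observed $x'$ of depth more than $T$ is adjacent to $x$ in $\mathcal D$, is a parent of $z'$, and is not adjacent to $z$ in $\mathcal M$.*

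Condition on the edges among the vertices of depth at most $T$. For the last requirement, it suffices that $x'$ has no edge to $z$ or to a child of $z$ in $[1,\sigma]$. There are at least $d/(2\ln d)$ independent candidates. Each succeeds with probability at least $\rho^2r^{1+\rho'T}\ge\rho^2r\,d^{-\kappa\rho'}$. Since $\kappa\rho'<1$, a union bound gives (G1) w.h.p.

**(G2)** *For each $z$ of depth $h\in(t,T]$, there are $z'$ and $c$ of smaller positive depth with $z\to c\leftarrow z'$, $c\to\sigma$ and $z\not\to z'$.*

Using disjoint candidate pairs, this fails with probability at most $\sum_{h>t}(1-\rho^3r)^{\lfloor(h-1)/2\rfloor}$.

**(G3)** *Every vertex of depth more than $T$ has a child of depth in $(t,T]$.*

This fails with probability at most $d\,r^{T-t}=o(1)$, since $\kappa>1$.

Now take $z$ of depth in $(t,T]$ and any observed $x$ of depth more than $T$. Take $z'$ from (G2). Apply (G1) to $(x,z,z')$ to get $x'$, and to $(x',z',z)$ to get $x''$. Then $z,z',x',x''$ are ancestors of $\sigma$ and form a chordless 4-cycle of $\mathcal M$. By (a), $z$ and $x'$ are rooted.

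For a given $x$, we may choose $z$ to be a child of $x$, by (G3). Then $x$ is a common neighbor of $z$ and $x'$, and (b) shows that $x$ is rooted. This proves (I).

*Proof of (II).* Let $z=\sigma+h$ with $h>t$. We require two properties of $\mathcal D$.

- For each $x\in(\sigma+h/2,z)$, there are $a<b$ in $(\sigma,\sigma+h/2]$ with $a\to x\leftarrow b$, $a\not\to b$ and $a\not\to z$.
- For each vertex $x\in[\sigma-h,\sigma+h/2]$, there are non-adjacent $c,c'\in(\sigma+h/2,z)$ with $x\to c\to z$ and $x\to c'\to z$.

Using disjoint candidate pairs, the total failure probability is at most $\sum_{h>t}3h(1-\rho^4r^2)^{\lfloor h/4\rfloor-1}$.

A vertex after $\sigma$ has the same observed neighbors in $\mathcal M$ as in $\mathcal D$. Consider an edge $x\to z$.

- If $x>\sigma+h/2$, the first property and (R) show that the edge is fixed.
- If $\sigma-h\le x\le\sigma+h/2$, then $\langle c,x,c'\rangle$ is an unshielded non-collider. Any equivalent MAG has a tail at $x$ on one of these two edges, say the edge to $c$. By the first property, $c$ has an arrowhead and $c\to z$ is fixed. So this MAG contains $x\to c\to z$, and hence $x\to z$.
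- If $x<\sigma-h$, then $x$ is rooted. The two properties give $z$ a fixed incoming edge, so the edge between $x$ and $z$ cannot be undirected. It is therefore fixed.

This proves (II), and with it part 1.

**Part 2.** Let $\mathbf J$ consist of the vertices that come more than $w$ positions after all of $\mathbf L\cup\mathbf S$. Then $|\mathbf J|/d$ converges in distribution to an almost surely positive variable. By Lemmas 3, 4 and 6, w.h.p.
$$\log N\ge\theta(\rho,\ell)^2|\mathbf J|^2/4-o(d^2),$$
and $\theta(\rho,\ell)>0$ by Prop. 2(1).

**Part 3.** The upper bound follows from Lemma 1 and (F3). If $\ell\ge1$, then with probability at least $\rho^d/d$ the first vertex is in $\mathbf L$ and is a parent of all others. If $s\ge1$, then with probability at least $\rho^d/d$ the last vertex is in $\mathbf S$ and is a child of all others. On either event $\mathcal M$ is complete. Thus $\mathbb EN\ge\rho^dP_{d-\ell-s}/d=2^{d^2/4+O(d)}$. ∎

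### B.6. Proof of Corollary 2

The first statement follows from Thm. 2(2) and Lemma 1.

Wang et al. (2024, Thms. 1–3 and Cor. 2) prove that every call of MAGLIST leads to an output, and that the outputs are exactly the members of the class. Different branches disagree on a mark, so the recursion tree has $N$ leaves. Its depth is at most $d$. Each call tries at most $2^d$ local transformations. Each of these costs $2^{O(d\log d)}$, even if the orientation rules are applied by inspecting all paths. The total time is $N\,2^{O(d\log d)}=N^{1+o(1)}$.

For $s=0$, take $\mathcal M_\emptyset$ from Lemma 6 with the single interval $[n]$. It differs from $\mathcal M$ on every pair in $\mathbf K$ at distance more than $w$. So the PAG has at least $|\mathbf K|^2/2-2nw=(2-o(1))\log N$ circles. ∎

### B.7. Proof of Theorem 3

By the proof of Thm. 1, w.h.p. $\log N=|\mathbf K|^2/4+o(d^2)$. By Cor. 1(1), it suffices to show that w.h.p.
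$$\min_{|\mathbf I|\le m}\log N_{\mathbf I}=\frac{|\mathbf K|^2}{4(m+1)}+o(d^2).$$

For the lower bound, $[n]\setminus\mathbf I$ consists of at most $m+1$ intervals. On the event (E1)–(E4), Lemma 6 holds for all choices of intervals at once. With the Cauchy–Schwarz inequality, it gives
$$\log N_{\mathbf I}\ge\frac{|\mathbf K\setminus\mathbf I|^2}{4(m+1)}-2nw.$$

For the upper bound, note that all vertices are early for large $d$, because $\rho$ and $\ell$ are fixed. Also $|\mathbf R\setminus\mathbf K|=O(w)$. Choose $m$ positions that divide $\mathbf K$ as equally as possible. By (E2), each is within distance $w$ of an unconfounded vertex. Let $\mathbf I$ consist of these vertices.

Delete from $\mathbf K$ the vertices within distance $w$ of $\mathbf I$. The set $\mathbf I$ divides the rest into at most $m+1$ groups $\mathbf K_i$, each of size at most $|\mathbf K|/(m+1)+O(w)$.

Let $x<y$ be in different groups, separated by $z\in\mathbf I$, and consider a MAG counted by $N_{\mathbf I}$. By Lemma 7(i), $x$ is an ancestor of $z$ in it, so $z$ has an arrowhead. By Lemma 5(iii) and (E2), $z\to y$ in $\mathcal M$. The tail at $z$ is prescribed, so $z\to y$ in this MAG too. Thus $x$ is an ancestor of $y$.

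The order between different groups is therefore determined. The other $O(w)$ vertices of $\mathbf R$ contribute a factor $2^{O(nw)}$. So $P_{|\mathbf R|}$ in (2) can be replaced by $2^{O(nw)}\prod_iP_{|\mathbf K_i|}$, and (F3) gives the required bound. ∎
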